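# Minimax Rates for Nonparametric Prediction with Heteroscedastic Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A response $Y$ is to be predicted from a contaminated version $T$ of a covariate $X$, using past data in which each measurement of $X$ may have its own known error distribution. Carroll, Delaigle and Hall (2009) estimated $E(Y|T=t)$ when the regression function and the density of $X$ have $k$ bounded derivatives. Under the same smoothness we obtain faster rates, provided that the future error is a normal scale mixture, or is ordinary smooth with a regular characteristic function. When the past errors are also of these two kinds, with uniform constants, we give an explicit formula for the pointwise minimax risk, valid for every sample size and every combination of past errors. The formula is exact up to constants when the future error is ordinary smooth, normal or Student's $t$, among other cases, and is always exact up to a factor $(\log n)^{1/2}$. For example, if the past errors are $N(0,\sigma^2)$ and the future error is $N(0,\rho\sigma^2)$ with $0<\rho<1$, the earlier bound is logarithmic, whereas the minimax rate is $n^{-\rho/2}(\log n)^{-(k-k\rho+\rho)/2}$.

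**Some Key Words:** Deconvolution, Errors-in-variables, Heteroscedasticity, Lower bounds, Normal scale mixtures, Regression calibration

**Short title:** Minimax Errors-in-Variables Prediction

## 1 Introduction

We study prediction from a covariate that is measured under changing conditions. The data are $(W_j,Y_j)$, $j=1,\dots,n$, where

$$E(Y_j|X_j)=g(X_j),\qquad W_j=X_j+U_j. \tag{1.1}$$

The pairs $(X_j,Y_j)$ are independent copies of $(X,Y)$. The errors $U_j$ are independent of each other and of the pairs, and their distributions may all differ. A future covariate is recorded as $T=X+U^F$, with $U^F$ independent of $(X,Y)$, and the target is $\mu(t)=E(Y|T=t)$. Write $\phi_j$ and $\phi_F$ for the characteristic functions of $U_j$ and $U^F$, and put

$$S(u)=\sum_{j=1}^n|\phi_j(u)|^2,\qquad Q(u)=|\phi_F(u)|^2/S(u).$$

Carroll, Delaigle and Hall (2009), hereafter CDH, proposed an estimator with kernel $K$ and bandwidth $h$. Their main result, Theorem 4.1, states that if $g$ and the density $f_X$ have $k$ bounded derivatives, then its error is

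$$O_p\Big[h^k+\Big\{\int|K^{\rm Ft}(hu)|^2Q(u)\,du\Big\}^{1/2}\Big], \tag{1.2}$$

where $K^{\rm Ft}$ is the Fourier transform of $K$. The bias term in (1.2) does not involve the future error, although that error makes $\mu$ smoother than $g$.

We construct an estimator whose bias is of order $\omega^{-k}|\phi_F(\omega)|$, where $\omega$ plays the role of $1/h$. This requires $U^F$ to be a normal scale mixture or a regular ordinary smooth variable, and allows arbitrary past errors with $S>0$. Our main result is a lower bound for past errors of the same two kinds, combined in any way. It matches the upper bound up to a constant for most of the future errors used in practice, including the normal, and up to a factor $(\log n)^{1/2}$ for the rest of the two classes. Table 1 gives three special cases.

*Table 1: Rates for identically distributed past errors. Ordinary smoothness is meant in the sense of (3.1).*

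| Past errors | Future error | Best rate from (1.2) | Minimax rate |
|---|---|---|---|
| ordinary smooth, order $\alpha$ | ordinary smooth, order $\beta<\alpha+\frac12$ | $n^{-k/(2k+2\alpha-2\beta+1)}$ | $n^{-(k+\beta)/(2k+2\alpha+1)}$ |
| $N(0,\sigma^2)$ | $N(0,\sigma^2)$ | $n^{-k/(2k+1)}$ | $n^{-1/2}(\log n)^{1/4}$ |
| $N(0,\sigma^2)$ | $N(0,\rho\sigma^2)$, $0<\rho<1$ | $(\log n)^{-k/2}$ | $n^{-\rho/2}(\log n)^{-(k-k\rho+\rho)/2}$ |

Mynbaev and Martins-Filho (2015) enlarged the class of kernels in the estimator of CDH, weakened the conditions for consistency and proved asymptotic normality. The closest work on optimal rates concerns linear functionals of a deconvolution density, such as the density $f_T(t)$ of $T$; see Delaigle (2007) for that example. With identically distributed errors and Sobolev-type classes, Butucea and Comte (2009) showed that smoothness of the functional reduces the bias. Pensky (2017) proved lower bounds in that setting. When the error and the functional are both supersmooth and the rate is not parametric, her bounds agree up to logarithmic factors. Kim and Sen (2026) obtained the optimal leading power of $n$ for estimating a Gaussian-smoothed mixing density.

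The improved powers of $n$ in Table 1 thus have analogues in those papers. What is new here is a single bound for the prediction problem that is sharp uniformly over heteroscedastic arrays, and that leaves no logarithmic gap for normal errors. We use the weights of Delaigle and Meister (2007, 2008) and CDH, and a heteroscedastic version of the two variance bounds of Butucea and Comte (2009). Our lower bounds perturb Cauchy densities by oscillating functions, in the tradition of Fan (1991) and Delaigle and Meister (2008). For a normal future error, the location and width of the perturbation are determined by the concavity of $\log Q$ as a function of $u^2$.

The paper is organized as follows. Section 2 defines the estimator. Section 3 gives upper and lower bounds, explicit rates in models with two error types, and a result for estimated normal variances. Proofs are in the Appendix.

## 2 Estimators

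### 2.1 The estimator for known error distributions

Write $p^{\rm Ft}(u)=\int e^{iux}p(x)\,dx$, and let $P_j$ and $P_F$ be the distributions of $U_j$ and $U^F$. Then

$$\mu(t)=N/D,\qquad N=\{(gf_X)*P_F\}(t),\qquad D=f_T(t)=(f_X*P_F)(t).$$

Assume that $S(u)>0$ for all $u$. Given an integer $k\ge1$ and a cut-off $\omega\ge1$, define

$$\Lambda(u)=\phi_F(u)-\frac u\omega\Big(\frac{u}{2\omega-u}\Big)^k\phi_F(2\omega-u),\qquad 0\le u\le\omega. \tag{2.1}$$

Put $\Lambda(u)=0$ for $u>\omega$ and $\Lambda(-u)=\overline{\Lambda(u)}$. Let

$$\psi_j(x)=\frac1{2\pi}\int e^{-iux}\,\frac{\Lambda(u)\overline{\phi_j(u)}}{S(u)}\,du,\qquad \widehat N=\sum_jY_j\psi_j(t-W_j),\qquad \widehat D=\sum_j\psi_j(t-W_j).$$

Given a bound $M$ on $|g|$, our estimator $\widehat\mu_\omega(t)$ is the point of $[-M,M]$ nearest to $\widehat N/\widehat D$, or $0$ if $\widehat D=0$.

The estimator of CDH has $K^{\rm Ft}(hu)\phi_F(u)$ in place of $\Lambda(u)$. The filter (2.1) instead reflects the discarded part of $u^{-k}\phi_F(u)$ about the cut-off, so its transition is automatically narrow when $\phi_F$ decreases quickly. Reflection of this kind is classical in $L_1$ approximation by band-limited functions; see Sz.-Nagy (1939), and Carneiro, Littmann and Vaaler (2013) for the Gaussian.

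### 2.2 Choice of the cut-off

Define

$$B(\omega)=\omega^{-k}|\phi_F(\omega)|,\qquad V(\omega)=\min\Big\{\int_0^\omega Q,\ \Big(\int_0^\omega Q^{1/2}\Big)^2\Big\},$$

$$r_n=\inf_{\omega\ge1}\big\{B(\omega)+V(\omega)^{1/2}\big\}. \tag{2.2}$$

Let $\omega_n$ be the smallest $\omega\ge1$ for which $V(\omega)\ge B(\omega)^2$, and put $\widehat\mu=\widehat\mu_{\omega_n}$. The cut-off depends only on $k$ and the error distributions. We treat $k$ as given throughout.

## 3 Theoretical properties

### 3.1 Upper bounds in the general case

Let $\|p\|_{(k)}=\max_{0\le i\le k}\sup|p^{(i)}|$. For fixed $t$, let $\mathcal F$ be the class of distributions of $(X,Y)$ such that

$$\|f_X\|_{(k)}\le M,\qquad \|g\|_{(k)}\le M,\qquad E(Y^2|X)\le M^2,\qquad f_T(t)\ge1/M.$$

This is a uniform version of the conditions placed on $(X,Y)$ in Theorem 4.1 of CDH.

Fix $A\ge1$. We use two classes of error distributions.

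The class $\mathcal S$ consists of the distributions of $\sigma Z$, where $Z\sim N(0,1)$ is independent of a random variable $\sigma\ge0$ with $P(\sigma\le A)\ge1/A$. For suitable $A$ it contains the normal, contaminated normal, Laplace, logistic, Student's $t$ and symmetric stable distributions (see Andrews and Mallows, 1974), as well as the error $U=0$.

The class $\mathcal O$ consists of the distributions whose characteristic function $\phi$ is continuously differentiable and satisfies, for some order $\beta\in[0,A]$ and all $u$,

$$A^{-1}\le(1+|u|)^\beta|\phi(u)|\le A,\qquad (1+|u|)^{\beta+1}|\phi'(u)|\le A. \tag{3.1}$$

It includes asymmetric examples such as the gamma distributions. The order may vary from one error to another.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$, $A$ and $M$, and $x\asymp y$ means $cy\le x\le Cy$. In particular, the constants do not depend on $n$.

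**Theorem 3.1.** *Let $P_F\in\mathcal S\cup\mathcal O$, and let $P_1,\dots,P_n$ be arbitrary, subject to $S(u)>0$ for all $u$. Then, for all $n\ge1$ and $\omega\ge1$,*

$$\sup_{\mathcal F}\big[E\{\widehat\mu_\omega(t)-\mu(t)\}^2\big]^{1/2}\le C\big\{B(\omega)+V(\omega)^{1/2}\big\}.$$

*For $\omega=\omega_n$ the right-hand side is at most $Cr_n$.*

**Remark 3.1.** (*Comparison with (1.2)*). The kernels of CDH satisfy $|K^{\rm Ft}|\ge c_K$ on $[-c_K,c_K]$ for some $c_K>0$. With $\omega=c_K/h$, the integral in (1.2) is therefore at least $c_K^2V(\omega)$. So for these future errors the bound in Theorem 3.1 is never of larger order than (1.2), and its bias term is smaller by the factor $|\phi_F(\omega)|$.

### 3.2 Optimal convergence rates

Define the minimax risk

$$\mathcal R_n=\inf_{\check\mu}\sup_{\mathcal F}\big[E\{\check\mu-\mu(t)\}^2\big]^{1/2},$$

where the infimum is over all estimators. The following is our main result.

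**Theorem 3.2.** *There is a constant $M_0=M_0(k,A)$ such that the following holds for $M\ge M_0$. Let $n\ge1$, and let $P_1,\dots,P_n,P_F$ be any members of $\mathcal S\cup\mathcal O$. Then*

$$c\,r_n\{\log(en)\}^{-1/2}\le\mathcal R_n\le C\,r_n. \tag{3.2}$$

*Moreover $\mathcal R_n\asymp r_n$, so that $\widehat\mu$ is minimax up to a constant, under any one of these conditions:*

*(a) $P_F\in\mathcal O$;*

*(b) $P_F\in\mathcal S$ and $\phi_F(u+1)\ge A^{-1}\phi_F(u)$ for all $u\ge0$;*

*(c) $P_F\in\mathcal S$ and $A^{-1}\le\phi_F(u)e^{\tau^2u^2/2}\le A$ for all $u$, for some $\tau\in[A^{-1},A]$.*

Condition (a) covers Laplace and gamma future errors. Condition (b) covers logistic and Student's $t$ errors, and symmetric stable errors of index at most 1. Condition (c) covers normal errors and finite mixtures of centered, nondegenerate normals. For other future errors in $\mathcal S$, such as stable errors of index between 1 and 2, we do not know whether the logarithm in (3.2) can be removed.

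The lower bounds also hold in probability: every estimator has an error of the stated order, with probability at least $c$, under some member of $\mathcal F$. As in the lower bound of CDH, the class does not require $Y-g(X)$ to be independent of $X$.

**Remark 3.2.** (*Parametric rates*). Suppose that the past errors have a common, fixed distribution and that Theorem 3.2 applies with (a), (b) or (c). Then $nV(\omega)$ is free of $n$ and $\omega_n\to\infty$. By (A.3) below, $\mathcal R_n=O(n^{-1/2})$ if and only if $\phi_F/\phi_1\in L_1\cup L_2$.

### 3.3 Detailed results for two error types

In this section $M\ge M_0$, and constants may also depend on the fixed parameters of the errors. We begin with the two-error model of CDH.

**Corollary 3.1.** *Suppose that $U^F$ and $m$ of the past errors have a distribution in $\mathcal O$ of order $\beta$. Suppose that the other $n-m\ge1$ have a distribution in $\mathcal O$ of order $\alpha$. Put $s=k+\beta$ and $\delta=\alpha-\beta+\frac12$. Then*

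$$\mathcal R_n\asymp\begin{cases}\min\{m^{-s/(2s+1)},\ (n-m)^{-s/(2s+2\delta)}\},&\delta>0,\\[2pt] (n-m)^{-1/2}\big[\log\{1+(n-m)n^{-2s/(2s+1)}\}\big]^{1/2},&\delta=0,\\[2pt] \min\big[n^{-s/(2s+1)},\ n^{-1/2}\{n/(n-m)\}^{1/(2-4\delta)}\big],&\delta<0.\end{cases}$$

For $\delta>0$, Theorem 4.2 of CDH gives the same expression with $k$ in place of $s$. The improvement is thus polynomial whenever $\beta>0$. This does not conflict with their lower bound, Theorem 4.3, which is stated for a class in which $\mu$, rather than $g$, is required to have $k$ derivatives.

**Corollary 3.2.** *Let $U^F\sim N(0,\tau^2)$ with $\tau>0$, and let $n\to\infty$.*

*(i) If all past errors are $N(0,\sigma^2)$ and $\rho=\tau^2/\sigma^2$, then*

$$\mathcal R_n\asymp\begin{cases}n^{-1/2},&\rho>1,\\ n^{-1/2}(\log n)^{1/4},&\rho=1,\\ n^{-\rho/2}(\log n)^{-(k-k\rho+\rho)/2},&\rho<1.\end{cases}$$

*(ii) Suppose that $m$ past errors are $N(0,\sigma_1^2)$ and the others are $N(0,\sigma_2^2)$, where $0\le\sigma_1<\tau<\sigma_2$. If $m\asymp n^a$ with $\sigma_1^2/\sigma_2^2<a<1$, then*

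$$\mathcal R_n\asymp m^{-(1-\theta)/2}\,n^{-\theta/2}\,(\log n)^{-1/2},\qquad \theta=\frac{\tau^2-\sigma_1^2}{\sigma_2^2-\sigma_1^2}.$$

**Remark 3.3.** (*Pooling*). The rate in (ii) is polynomially faster than the minimax rate for either subsample alone. Take $\sigma_1=0$, $\sigma_2^2=2\tau^2$ and $m\asymp n^{1/2}$. Up to logarithms, each subsample gives $n^{-1/4}$, and together they give $n^{-3/8}$. This power of $n$ can also be deduced from (1.2), but the logarithmic factor and the optimality cannot. Zhou and Yang (2025) describe a related gain from pooling in domain adaptation.

### 3.4 Unknown error variances

For normal errors, the rate is not affected by sufficiently accurate estimation of the variances.

**Theorem 3.3.** *Let $U_j\sim N(0,\sigma_j^2)$ and $U^F\sim N(0,\tau^2)$, with $\sigma_j\le A$ and $A^{-1}\le\tau\le A$. Let $\widehat\mu_*$ be $\widehat\mu$ computed from working values $\sigma_{j*}$ and $\tau_*$ in the same ranges. Suppose that*

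$$\varepsilon=\max\big\{|\tau_*^2-\tau^2|,\ \max_j|\sigma_{j*}^2-\sigma_j^2|\big\}\le1/\log(en).$$

*Then $\sup_{\mathcal F}[E\{\widehat\mu_*(t)-\mu(t)\}^2]^{1/2}\le C(r_n+\varepsilon)$.*

Since $r_n\ge cn^{-1/2}$, conditioning shows that the error remains $O_p(r_n)$ if the working values are estimates independent of the sample, with $\varepsilon=O_p(n^{-1/2})$. This covers the nutritional application of CDH, where the covariates are averages of normal replicates and the variance is estimated from their differences.

## Appendix: Proofs

### A.1 Preliminaries

**Lemma A.1.** *Let $U$ have a distribution in $\mathcal S\cup\mathcal O$, with characteristic function $\phi$. Then*

$$|\phi|\ge c\ \text{ on }[0,4],\qquad E(1+U^2)^{-1}\ge c. \tag{A.1}$$

*For $u\ge0$ and $L\ge1$,*

$$|\phi(v)|\le C|\phi(u)|\ \text{ if }v\ge u,\qquad |\phi'(v)|\le CL|\phi(u)|\ \text{ if }v\ge u+1/L. \tag{A.2}$$

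*Proof.* In $\mathcal S$ we have $\phi(u)=Ee^{-\sigma^2u^2/2}$, which is decreasing on $[0,\infty)$, and (A.1) follows from $P(\sigma\le A)\ge1/A$. If $v\ge u+1/L$ then $v^2-u^2\ge v/L$, so

$$|\phi'(v)|\le E\big(\sigma^2ve^{-\sigma^2v/(2L)}e^{-\sigma^2u^2/2}\big)\le L\phi(u).$$

In $\mathcal O$ only the second part of (A.1) needs comment. Since $|1-\phi(v)|\le A|v|$, the truncation inequality gives $P(|U|>2/u)\le u^{-1}\int_{-u}^u|1-\phi|\le Au$. Take $u=1/(2A)$. ∎

Let $P_F\in\mathcal S\cup\mathcal O$. If $\omega\ge\omega_n$ then $V(\omega)\ge V(\omega_n)$. If $1\le\omega<\omega_n$ then (A.2) and continuity give $B(\omega)\ge cB(\omega_n)=cV(\omega_n)^{1/2}$. Hence

$$r_n\asymp V(\omega_n)^{1/2}\ge B(\omega_n). \tag{A.3}$$

If all $P_j$ also lie in $\mathcal S\cup\mathcal O$, then (A.1) gives $V(1)\asymp1/n$ and $B(1)\ge c$. Treating the cases $\omega_n=1$ and $\omega_n>1$ separately, we obtain

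$$B(\omega_n)\asymp r_n\ge cn^{-1/2}. \tag{A.4}$$

### A.2 Proof of Theorem 3.1

For $p\in L_1$ write $\|p^{\rm Ft}\|_*=\int|p|$. This norm is submultiplicative, and invariant under translations and dilations. We use two classical facts.

- If $\Theta$ is even, continuous, convex on $(0,\infty)$ and vanishes at infinity, then $\|\Theta\|_*=\Theta(0)$ (Pólya, 1949).
- If $\Theta$ is absolutely continuous and $\Theta,\Theta'\in L_2$, then $\|\Theta\|_*^2\le C\|\Theta\|_2\|\Theta'\|_2$. This is the Carlson–Beurling inequality.

**Lemma A.2.** *We have $\phi_F(u)-\Lambda(u)=u^k\Theta(u)$, where $\|\Theta\|_*\le CB(\omega)$. Also $|\Lambda|\le C|\phi_F|$.*

*Proof.* The last claim follows from (2.1) and (A.2). Put $b(u)=u^{-k}\phi_F(u)$ for $u>0$, and

$$\zeta(x)=\min\{1,\max(x,0)\},\qquad \Theta_+(u)=\zeta(u/\omega)\,b(\omega+|u-\omega|).$$

By (2.1) we may take $\Theta(u)=\Theta_+(u)+(-1)^k\overline{\Theta_+(-u)}$. It therefore suffices to bound $\|\Theta_+\|_*$.

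If $P_F\in\mathcal O$, then (3.1) gives $\|\Theta_+\|_2^2\le C\omega^{1-2k-2\beta}$ and $\|\Theta_+'\|_2^2\le C\omega^{-1-2k-2\beta}$. Hence $\|\Theta_+\|_*\le C\omega^{-k-\beta}\le CB(\omega)$.

Let $P_F\in\mathcal S$. The second derivative of $u^{-k}e^{-\sigma^2u^2/2}$ equals that function multiplied by

$$k(k+1)u^{-2}+(2k-1)\sigma^2+\sigma^4u^2>0.$$

Thus $b$ is convex, and for $x>0$ the function $b_x(u)=b(x+|u-x|)$ has $\|b_x\|_*=B(x)$.

Write $\zeta=\sum_{i\ge0}\zeta_i$, where each $\zeta_i$ is a triangular function of height one. The nodes are $0,1,2$ for $i=0$, and $2^{i-1},2^i,2^{i+1}$ for $i\ge1$. The $\zeta_i$ with $i\ge1$ are dilations of $\zeta_1$, so $\sup_i\|\zeta_i\|_*\le C$. With $x_i=2^{i-1}\omega$,

$$\Theta_+(u)=\zeta_0(u/\omega)b_\omega(u)+\sum_{i\ge1}\zeta_i(u/\omega)b_{x_i}(u).$$

Since $B(x_i)\le2^{-k(i-1)}B(\omega)$, summation gives the result. ∎

Put $q=gf_X$, so that $\|q\|_{(k)}\le C$. Since $E(Y_je^{iuW_j})=q^{\rm Ft}(u)\phi_j(u)$,

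$$E\widehat N=\frac1{2\pi}\int e^{-iut}\Lambda(u)q^{\rm Ft}(u)\,du.$$

As a function of $t$, the bias $N-E\widehat N$ therefore has Fourier transform $u^k\Theta(u)q^{\rm Ft}(u)$. If $\Theta=\vartheta^{\rm Ft}$, the bias equals $i^k\vartheta*q^{(k)}$, because these bounded continuous functions have the same distributional Fourier transform. By Lemma A.2,

$$|N-E\widehat N|\le CB(\omega).$$

Next, ${\rm var}(\widehat N)\le M^2\sum_jE\psi_j(t-W_j)^2$. Each $W_j$ has a density bounded by $M$. Plancherel's theorem and Minkowski's inequality give, respectively,

$$\sum_j\|\psi_j\|_2^2=\frac1{2\pi}\int\frac{|\Lambda|^2}{S},\qquad \Big(\sum_j\|\psi_j\|_\infty^2\Big)^{1/2}\le\frac1{2\pi}\int\frac{|\Lambda|}{S^{1/2}}.$$

Hence ${\rm var}(\widehat N)\le CV(\omega)$. The same bias and variance bounds hold for $\widehat D$, on taking $Y\equiv1$.

Finally, $|\mu(t)|\le M$. Considering separately the events $|\widehat D-D|\le D/2$ and $|\widehat D-D|>D/2$, we obtain

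$$|\widehat\mu_\omega(t)-\mu(t)|\le4D^{-1}\big(|\widehat N-N|+M|\widehat D-D|\big).$$

Since $D\ge1/M$, the first assertion follows. The second follows from (A.3). ∎

### A.3 A two-point bound

The upper bound in Theorem 3.2 is contained in Theorem 3.1. For the lower bounds we translate $X$ so that $t=0$. Throughout Sections A.3–A.5,

$$\omega=\omega_n,\qquad \kappa=\epsilon B(\omega),$$

where $\epsilon>0$ is a sufficiently small constant. The constants $c$ and $C$ in intermediate bounds do not depend on $\epsilon$. We fix an even, nonnegative, infinitely differentiable function $\eta$, supported in $[-\frac12,\frac12]$, with $\int\eta=1$.

Let $p_L(x)=L/\{\pi(L^2+x^2)\}$ be the Cauchy density with scale $L$. Call a real function $h$ *admissible* if $h^{\rm Ft}$ is smooth, compactly supported and zero near the origin. For such $h$, put

$$\mathcal I_L(h)=\sum_j\int\big\{L|h^{\rm Ft}\phi_j|^2+L^{-1}|(h^{\rm Ft}\phi_j)'|^2\big\}.$$

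**Lemma A.3.** *Let $L,L'\ge1$ and $f_0=(p_1+p_L+p_{L'})/3$. Let $h_0$ and $h_1$ be admissible, with*

$$|h_0|\le f_0/2,\qquad \|h_0\|_{(k)}\le1,\qquad \mathcal I_L(h_0)+\mathcal I_L(h_1)\le1.$$

*Put $f^\pm=f_0\pm h_0$. Suppose that $\|g^\pm\|_{(k)}\le\frac12$ and $g^+f^+-g^-f^-=2h_1$. Let $\mu^\pm$ be the values of $\mu(0)$ for the pairs $(f^\pm,g^\pm)$. Then $\mathcal R_n\ge c|\mu^+-\mu^-|$ when $M\ge M_0$.*

*Proof.* Since $L^2+(x-U)^2\le2(L^2+x^2)(1+U^2)$, (A.1) gives $p_L*P\ge cp_L$ for every $P\in\mathcal S\cup\mathcal O$ and $L\ge1$.

Let $X$ have density $f^\pm$, and let $Y\in\{-1,1\}$ have conditional mean $g^\pm(X)$. Then $f_T(0)\ge(p_1*P_F)(0)/6\ge c$, so both distributions belong to $\mathcal F$ when $M_0$ is large enough.

At $Y_j=y$, the two densities of $(W_j,Y_j)$ are

$$\tfrac12(f^\pm+yg^\pm f^\pm)*P_j\ \ge\ \tfrac18f_0*P_j\ \ge\ cp_L.$$

Their difference is $(h_0+yh_1)*P_j$. The Kullback–Leibler divergence between the two laws of the sample is at most the sum of the individual $\chi^2$ divergences, and hence at most

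$$C\sum_j\int\big(L+x^2/L\big)\big\{(h_0*P_j)^2+(h_1*P_j)^2\big\}\,dx\le C\{\mathcal I_L(h_0)+\mathcal I_L(h_1)\}\le C,$$

by Plancherel's theorem. When the divergence is at most $C$, every test has an error probability of at least $e^{-C}/4$ under one of the two laws (Tsybakov, 2009, Theorem 2.2). Hence every estimator errs by at least $|\mu^+-\mu^-|/2$ with that probability under one of them. ∎

### A.4 Proof of (3.2) and of cases (a) and (b)

For $L\ge1$ and $1\le\ell\le\lceil L\omega\rceil$, define

$$J_\ell=\Big[\frac{\ell-1}L,\frac\ell L\Big],\qquad v_\ell=\frac{\ell+3/2}{L},\qquad S_\ell=\min_{J_\ell}S,$$

and define $a_\ell\ge0$ and $\theta_\ell$ by

$$a_\ell e^{i\theta_\ell}=\int\eta(v)\phi_F(v_\ell+v/L)\,dv.$$

*Step 1: Choice of $L$.* We choose $L$ so that

$$a_\ell\ge c\max_{J_\ell}|\phi_F|\quad\text{for all }\ell. \tag{A.5}$$

In case (a), $|\phi_F'|\le A^2|\phi_F|$. Taking $L=8A^2$ gives $|\phi_F(v)/\phi_F(u)-1|\le\frac12$ whenever $|v-u|\le3/L$, and (A.5) follows.

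If $P_F\in\mathcal S$, then $\phi_F$ is positive and decreasing, so it suffices that

$$\phi_F(u+3/L)\ge c\,\phi_F(u),\qquad 0\le u\le\omega. \tag{A.6}$$

In case (b) this holds with $L=1$.

For a general $P_F\in\mathcal S$, take $L=\{\log(en)\}^{1/2}$. For $u\le1$, (A.6) follows from (A.1). The function $\Psi(z)=-\log\phi_F(z^{1/2})$ is concave and increasing, with $\Psi(0)=0$. For $1\le u\le\omega$ we thus have $\Psi(u^2)\le u^2\Psi(1)\le Cu^2$. By (A.4), we also have $\Psi(u^2)\le-\log B(\omega)\le CL^2$. Taking the geometric mean gives $\Psi(u^2)\le CuL$. By concavity,

$$\Psi\{(u+3/L)^2\}-\Psi(u^2)\le\frac{15u}{L}\cdot\frac{\Psi(u^2)}{u^2}\le C,$$

which proves (A.6).

*Step 2: The perturbation.* Put $\Sigma=\sum_\ell a_\ell^2/S_\ell$. By (A.5),

$$\Sigma\ge cL\int_0^\omega Q\ge cV(\omega)\ge cB(\omega)^2.$$

Let $d_\ell=\kappa a_\ell/(S_\ell\Sigma)$. Then

$$\sum_\ell d_\ell a_\ell=\kappa,\qquad \sum_\ell d_\ell^2S_\ell=\kappa^2/\Sigma\le C\epsilon^2.$$

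By (A.5) and (A.2), $a_\ell\ge c|\phi_F(\omega)|$. Also $1+v_\ell\le5\omega$. Therefore

$$\sum_\ell d_\ell(1+v_\ell)^k\le C\sum_\ell d_\ell a_\ell/B(\omega)=C\epsilon. \tag{A.7}$$

Define

$$h(x)=L^{-1}\eta^{\rm Ft}(x/L)\sum_\ell d_\ell\cos(v_\ell x+\theta_\ell).$$

For $u\ge0$,

$$h^{\rm Ft}(u)=\pi\sum_\ell d_\ell e^{-i\theta_\ell}\eta\{L(u-v_\ell)\}.$$

Hence $h$ is admissible, and $(h*P_F)(0)=L^{-1}\sum_\ell d_\ell a_\ell=\kappa/L$.

The summands of $h^{\rm Ft}$ have nonoverlapping supports of length at most $1/L$, and the $\ell$th support lies at least $1/L$ to the right of $J_\ell$. On that support, (A.2) gives $\sum_j(|\phi_j|^2+L^{-2}|\phi_j'|^2)\le CS_\ell$. Consequently

$$\mathcal I_L(h)\le C\sum_\ell d_\ell^2S_\ell\le C\epsilon^2.$$

*Step 3: Conclusion.* In Lemma A.3 take $L'=L$, $h_0=0$, $h_1=h$ and $g^\pm=\pm h/f_0$. For $i\le k$ we have $|f_0^{(i)}|\le Cf_0$, and so $|(1/f_0)^{(i)}|\le C/p_L$. The derivatives of $L^{-1}\eta^{\rm Ft}(x/L)$ up to order $k$ are bounded by $Cp_L(x)$. Thus (A.7) gives $\|g^\pm\|_{(k)}\le C\epsilon$, and the lemma applies for small $\epsilon$.

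Since $f_T(0)\le1$, we have $\mu^+-\mu^-\ge2\kappa/L$. By (A.4), $\mathcal R_n\ge cr_n/L$. With the choices of $L$ in Step 1, this proves (3.2) and cases (a) and (b). ∎

### A.5 Proof of case (c)

Put $\varphi(u)=e^{-\tau^2u^2/2}$. If $P_j\in\mathcal S$, let $\widetilde\phi_j=\phi_j$. Otherwise let $\widetilde\phi_j(u)=(1+u^2)^{-\beta_j/2}$, where $\beta_j$ is the order of $P_j$. In both cases $|\phi_j|\asymp\widetilde\phi_j$, and $\widetilde\phi_j(u)=Ee^{-\sigma_j^2u^2/2}$ for some random $\sigma_j$. In the second case $\sigma_j^2/2$ has a gamma distribution, or is zero.

With $\nu_j=(\tau^2-\sigma_j^2)/2$, define

$$G_j(u)=\widetilde\phi_j(u)/\varphi(u)=Ee^{\nu_ju^2},\qquad \Gamma(u)=\sum_jG_j(u)^2\asymp1/Q(u).$$

Laplace transforms are log-convex, and so are their squares and sums. Hence $\log\Gamma(z^{1/2})$ is convex in $z\ge0$.

*Step 1: The variance comes from a single interval.* By (A.1), $\Gamma\asymp n$ on $[0,1]$. The slope of $\log\Gamma(z^{1/2})$ is at most $\tau^2$. By convexity, for $z\ge1$ it is at least $\log\Gamma(1)-\log\Gamma(0)\ge-C$. So there is a constant $C_1\ge1$ such that

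$$|\log\Gamma(u)-\log\Gamma(v)|\le C_1(1+|u^2-v^2|),\qquad u,v\ge0.$$

Let $\gamma=\Gamma(u_0)$ be the minimum of $\Gamma$ on $[0,\omega]$. The set

$$\{u\in[0,\omega]:\Gamma(u)\le e^{3C_1}\gamma\}$$

is an interval $[u_1,u_2]$. It contains every $u\in[0,\omega]$ with $|u-u_0|\le1/\omega$, so its length $w$ is at least $1/\omega$.

If $u_2<u\le\omega$, then $\Gamma(u_2)=e^{3C_1}\gamma$, and convexity gives

$$\log\frac{\Gamma(u)}\gamma\ge\frac{u^2-u_0^2}{u_2^2-u_0^2}\ge\frac{u-u_0}{w}.$$

Similarly, if $0\le u<u_1$,

$$\log\frac{\Gamma(u)}\gamma\ge\frac{u_0^2-u^2}{u_0^2-u_1^2}\ge\frac{u_0-u}{2w}.$$

It follows that $\int_0^\omega\Gamma^{-1/2}\le Cw\gamma^{-1/2}$ and $\int_0^\omega\Gamma^{-1}\le Cw\gamma^{-1}$. With $L=\max(1,1/w)$, we obtain

$$B(\omega)^2\le V(\omega)\le Cw/(\gamma L). \tag{A.8}$$

*Step 2: Derivative bounds on the middle of the interval.* Let $J=[u_1+w/4,\,u_2-w/4]$. For $\lambda\ge0$ put $G_{j,\lambda}(u)=\phi_j(u+\lambda)/\varphi(u)$. We claim that, for $u\in J$,

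$$\sum_j|G_{j,\lambda}(u)|^2\le C\gamma,\qquad \sum_j|G_{j,\lambda}'(u)|^2\le C\gamma/w^2. \tag{A.9}$$

The first bound follows from (A.2).

For the second, let $G_j^*(u)=E(2u|\nu_j|e^{\nu_ju^2})$ and $\Delta=uw/4$. The points $u_\pm=(u^2\pm\Delta)^{1/2}$ lie in $[u_1,u_2]$. Since $|\nu|\Delta\le e^{\nu\Delta}+e^{-\nu\Delta}$,

$$G_j^*(u)\le\frac8w\{G_j(u_+)+G_j(u_-)\},\qquad\text{and so}\qquad \sum_jG_j^*(u)^2\le C\gamma/w^2.$$

As $u\ge w/4$, it now suffices to show that

$$|G_{j,\lambda}'(u)|\le C\{G_j^*(u)+G_j(u)/u\}. \tag{A.10}$$

If $P_j\in\mathcal S$, then

$$G_{j,\lambda}'(u)=E\big\{(2\nu_ju-\sigma_j^2\lambda)\,e^{\nu_ju^2}e^{-\sigma_j^2\lambda u-\sigma_j^2\lambda^2/2}\big\},$$

and (A.10) follows from $\sigma_j^2\lambda e^{-\sigma_j^2\lambda u}\le1/u$. Otherwise (3.1) gives $|G_{j,\lambda}'|\le C(u^{-1}+\tau^2u)G_j$. In that case

$$\tau^2uG_j=G_j'+\beta_ju(1+u^2)^{-1}G_j\le G_j^*+AG_j/u,$$

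which again gives (A.10).

*Step 3: The perturbation.* Let $\bar u$ be the midpoint of $J$, and define

$$\xi(u)=\frac{\eta\{2(u-\bar u)/w\}}{\varphi(u)},\qquad H_\lambda(x)=\frac{2\kappa}w\int\xi(u)\cos\{(u+\lambda)x\}\,du.$$

The function $\xi$ is supported in $J$, and $H_\lambda^{\rm Ft}(v)=(2\pi\kappa/w)\,\xi(|v|-\lambda)$. Thus $H_\lambda$ is admissible. By (A.9), the inequality $Lw\ge1$ and (A.8), for every $\lambda\ge0$,

$$\mathcal I_L(H_\lambda)\le C\frac{\kappa^2}{w^2}\Big(Lw\gamma+\frac{\gamma}{Lw}\Big)\le C\frac{\kappa^2\gamma L}{w}\le C\epsilon^2. \tag{A.11}$$

Also $(H_\lambda*P_F)(0)=(2\kappa/w)\int\xi(u)\phi_F(u+\lambda)\,du$. Condition (c) therefore gives

$$(H_0*P_F)(0)\ge\kappa/A,\qquad 0\le(H_\lambda*P_F)(0)\le A\kappa e^{-\tau^2\lambda^2/2}. \tag{A.12}$$

Now fix $\lambda=\tau^{-1}\{2\log(4A^2)\}^{1/2}$, so that the last bound equals $\kappa/(4A)$. Since $\kappa/\varphi(\omega)\le A\epsilon\omega^{-k}$, we have

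$$|H_\lambda^{(i)}|\le C\epsilon\,\omega^{i-k},\qquad 0\le i\le k.$$

Since $1/w\le\omega$, we have $|\xi''|\le C\omega^2/\varphi(\omega)$. Two integrations by parts then give $x^2|H_\lambda(x)|\le C\epsilon\omega^{2-k}$. Because $k\ge1$, these bounds imply

$$\|H_\lambda\|_{(k)}\le C\epsilon,\qquad |H_\lambda|\le C\epsilon\,\omega^{1-k}p_\omega\le C\epsilon\,p_\omega. \tag{A.13}$$

*Step 4: Conclusion.* Let $g(x)=a_0\cos(\lambda x)$, where $a_0=\frac12\min(1,\lambda^{-k})\ge c$. In Lemma A.3 take

$$L'=\omega,\qquad g^\pm=g,\qquad h_0=H_\lambda,\qquad h_1=gH_\lambda=\tfrac12a_0(H_0+H_{2\lambda}).$$

By (A.11) and (A.13), its conditions hold for small $\epsilon$.

Let $N_0$, $D_0$, $\Delta_0$ and $\Delta_1$ be the values at zero of $(gf_0)*P_F$, $f_0*P_F$, $h_0*P_F$ and $h_1*P_F$. Then $|N_0|\le a_0D_0$, $D_0\le1$ and $|\Delta_0|\le D_0/2$. By (A.12), $\Delta_1\ge a_0\kappa/(2A)$ and $0\le\Delta_0\le\kappa/(4A)$. Hence

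$$\mu^+-\mu^-=\frac{N_0+\Delta_1}{D_0+\Delta_0}-\frac{N_0-\Delta_1}{D_0-\Delta_0}=\frac{2(\Delta_1D_0-N_0\Delta_0)}{D_0^2-\Delta_0^2}\ge\frac{a_0\kappa}{2A}.$$

Lemma A.3 and (A.4) give $\mathcal R_n\ge cr_n$. This completes the proof of Theorem 3.2. ∎

### A.6 Proofs of the corollaries

*Corollary 3.1.* Put $m'=n-m$. Then $B(\omega)\asymp\omega^{-s}$ and $Q(u)\asymp\{m+m'(1+u)^{1-2\delta}\}^{-1}$. Values of $Q$ at points within distance one of each other are comparable. Hence $\int_0^\omega Q^{1/2}\ge c\sup_{[0,\omega]}Q^{1/2}$ for $\omega\ge1$, and so $V(\omega)\asymp\int_0^\omega Q$. Integration gives

$$V(\omega)\asymp\begin{cases}\min(\omega/m,\ \omega^{2\delta}/m'),&\delta>0,\\ (m')^{-1}\log(1+m'\omega/n),&\delta=0,\\ n^{-1}\min\{\omega,\ (n/m')^{1/(1-2\delta)}\},&\delta<0.\end{cases}$$

For $\delta\ne0$, minimization in (2.2) is immediate.

For $\delta=0$, put $\omega_*=n^{1/(2s+1)}$ and $x=m'\omega_*/n$, so that $\omega_*^{-2s}=x/m'$. Considering $\omega\le\omega_*$ and $\omega\ge\omega_*$ separately shows that $r_n^2\ge c\log(1+x)/m'$. This order is attained at $\omega=\omega_*\max(1,x)^{1/(2s)}$.

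Theorem 3.2(a) completes the proof. ∎

*Corollary 3.2.* By Theorem 3.2(c) and (A.3)–(A.4), $\mathcal R_n\asymp B(\omega_n)\asymp V(\omega_n)^{1/2}$.

In (i), $Q(u)=n^{-1}e^{(\sigma^2-\tau^2)u^2}$. If $\rho>1$, then $V\asymp1/n$. If $\rho=1$, then $V(\omega)=\omega/n$ and $\omega_n\asymp(\log n)^{1/2}$. If $\rho<1$, then $V(\omega)\asymp\omega^{-2}Q(\omega)$, so $e^{\sigma^2\omega_n^2}\asymp n\omega_n^{2-2k}$. This gives $\omega_n\asymp(\log n)^{1/2}$ and

$$B(\omega_n)\asymp n^{-\rho/2}\omega_n^{-k+(k-1)\rho}.$$

In (ii),

$$1/Q(u)=me^{(\tau^2-\sigma_1^2)u^2}+(n-m)e^{-(\sigma_2^2-\tau^2)u^2}.$$

The two terms are equal at a point $u_0\asymp(\log n)^{1/2}$, where $Q(u_0)\asymp m^{-(1-\theta)}n^{-\theta}$. On each side of $u_0$, the ratio $Q(u)/Q(u_0)$ is comparable to a decreasing exponential function of $|u^2-u_0^2|$. Hence $V(\omega)\asymp Q(u_0)/u_0^2$ for all $\omega\ge u_0$. Finally,

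$$B(u_0)^2/V(u_0)\asymp u_0^{2-2k}S(u_0)\asymp u_0^{2-2k}\,n^{(a\sigma_2^2-\sigma_1^2)/(\sigma_2^2-\sigma_1^2)}\to\infty.$$

So $\omega_n>u_0$ for large $n$, and the result follows. ∎

### A.7 Proof of Theorem 3.3

A star marks a quantity computed from the working values. Since $V\ge c/n$ and $B(\omega)\le e^{-\omega^2/(2A^2)}$, and likewise for $V_*$ and $B_*$, both cut-offs are at most $C\{\log(en)\}^{1/2}$. On that range $\varepsilon u^2\le C$, so starred and unstarred characteristic functions are comparable. By (A.3), $r_{n*}\asymp r_n$.

The variance bound in Section A.2 uses the true distribution of $W_j$ only through the bound on its density. It therefore still holds, with $V_*$ in place of $V$. The mean of the numerator is

$$\frac1{2\pi}\int e^{-iut}q^{\rm Ft}(u)\Lambda_*(u)\,\frac{\sum_j\phi_{j*}(u)\phi_j(u)}{S_*(u)}\,du.$$

On the support of $\Lambda_*$, the last factor differs from 1 by at most $C\varepsilon u^2$. We have $|q^{\rm Ft}|\le M$ and $|\Lambda_*|\le\phi_{F*}$, so replacing that factor by 1 changes the mean by at most $C\varepsilon\int u^2\phi_{F*}\le C\varepsilon$.

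By Section A.2, the resulting expression is within $Cr_{n*}$ of $(q*P_{F*})(t)$. This in turn differs from $N$ by at most $M\int|\phi_{F*}-\phi_F|\le C\varepsilon$. The denominator is treated in the same way, and the last step of Section A.2 completes the proof. ∎
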